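\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\VW}{V^{\mathrm{W}}}

\title{\LARGE\bf A sharp performance guarantee for Whittle-index maintenance\\
of non-identical automated DR devices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Demand response (DR) programs depend on automated DR devices (ADRs) that
fail silently, so repair crews must be dispatched on the evidence of noisy
meter readings. Abad and Iyengar modeled this task as a restless bandit
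problem. Their main theorem states that the problem is indexable, and their
simulations indicate that the Whittle-index policy performs well.
Indexability, however, does not bound the loss of the policy. In this paper,
we show that the Whittle-index policy earns at least a fraction $1-1/e$ of
the optimal discounted profit when each ADR is initially known to be working
or known to be broken. The ADRs may differ in all their parameters, and the
noise distributions, the discount factor and the numbers of ADRs and crews
are arbitrary. The constant is the best possible for every number of crews,
even with Gaussian noise. For arbitrary initial beliefs, the same bound holds
up to an additive term that does not depend on the discount factor, and the
fraction $1/2$ is guaranteed without this term. When crews are qualified for
only some of the ADRs, and more generally under a matroid constraint, we show
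that the sharp constant is $1/2$.
\end{abstract}

\section*{Nomenclature}

\subsection*{Indices}
\noindent\begin{tabular}{p{2.2cm}l}
$t$ & DR event, $t=0,1,\ldots$\\
$n,m$ & Number of DR events ahead of the current one\\
$\kappa$ & ADR label, omitted when there is a single ADR
\end{tabular}

\subsection*{Constants and parameters}
\noindent\begin{tabular}{p{2.2cm}l}
$\lambda,\ c,\ p$ & Savings per event, repair cost and failure probability\\
$\beta$ & Discount factor\\
$K,\ v$ & Lifetime savings $\lambda/(1-\beta(1-p))$ of a working ADR, and $K-c$\\
$D,\ M,\ \bar M$ & Number of ADRs, number of crews, and $M/(1-\beta)$\\
$\mu$ & Price charged for a repair, in addition to $c$
\end{tabular}

\subsection*{Variables}
\noindent\begin{tabular}{p{2.2cm}l}
$a_t$ & Indicator of a repair just before event $t$\\
$b_t,\ \hat b_t$ & Probability that the ADR works, before and after the decision $a_t$\\
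$A_t,\ A_t(\mu)$ & ADRs repaired at time $t$, and those among them with index above $\mu$
\end{tabular}

\subsection*{Functions}
\noindent\begin{tabular}{p{2.2cm}l}
$P$ & Transition operator of the belief\\
$V_\mu(b),\ N_\mu(b)$ & Optimal value and discounted number of repairs at price $\mu$\\
$w(b)$ & Whittle index\\
$\VW,\ V^\ast,\ \bar V$ & Profit of the Whittle-index policy, optimal profit, Lagrangian bound
\end{tabular}

\section{Introduction}

A utility that runs a demand response (DR) program typically controls the
participating loads through automated DR devices (ADRs). Many of these
devices cannot report a fault. The only sign of a failure is that consumption
does not drop during a DR event, and this sign is blurred by the ordinary
variability of the load. Since crews are scarce and visits are costly, the
utility needs a rule for deciding which devices to visit.

Abad and Iyengar~\cite{AI} formulated this ADR repair scheduling problem as a
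restless bandit (RB) problem~\cite{Whittle}. They showed that a single ADR is
optimally maintained by a threshold policy, and their main theorem states
that the scheduling problem is indexable. Thus, the Whittle-index policy is
well defined. Their evidence that it is close to optimal is numerical.
Indexability has since been established for general bandits that restart when
activated~\cite{AM1,AM2}, and by verification methods for other models with a
real state~\cite{NM,NMP}. It is also known that indexability alone does not
make the Whittle-index policy a good one~\cite{Ghosh}.

The available performance guarantees are of two kinds. Those of the first
kind are asymptotic. The Whittle-index policy is optimal for the average
reward in the many-bandit limit under a global attractor
condition~\cite{WW,Verloop}, and other policies are asymptotically optimal
without this condition~\cite{ZF,Hong}. Those of the second kind hold for any
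number of bandits and are the closest to our work. Guha, Munagala and
Shi~\cite{GMS} gave a $2$-approximation for the average reward of their class
of monotone bandits, and analyzed a thresholded variant of the Whittle index
for two-state channels. In their models nothing is learned about an inactive
bandit. Munagala and Shi~\cite{MS} obtained the factor $1.51$ for a greedy
rule, equivalent to the Whittle-index policy, in a fully observed machine
replenishment model. Basu et al.~\cite{Basu} considered blocking bandits,
which are unavailable for a deterministic time after each use. They showed
that the greedy rule with one activation per period earns $1-1/e$ of the
optimum in the long run, and gave an instance with ratio close to $3/4$.
Under a matroid constraint the ratio of this rule is $1/2$~\cite{PC}. None of
these results covers the ADR repair scheduling problem.

In this paper we strengthen the indexability theorem of~\cite{AI} to a sharp
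performance guarantee, with no change to the model or to the policy. Suppose
that each ADR is initially known to be working or known to be broken. We show
that the worst-case ratio between the discounted profit of the Whittle-index
policy and the optimal profit is exactly $1-1/e$, for every number of crews
(Theorems~\ref{thm:main} and~\ref{thm:tight}). The guarantee holds for
non-identical ADRs and arbitrary noise, and it holds against the Lagrangian
upper bound. From any other initial beliefs, the policy loses at most an
additional explicit amount that does not depend on the discount factor, and
its ratio is never below $1/2$.

The difficulty lies in the meter readings. In a blocking bandit the
priorities are fixed, and a bandit that is passed over stays available. An
ADR that is passed over may produce a reassuring reading and cease to be a
candidate for repair, and the order of the ADRs changes at random. We handle
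this with two observations. First, given the record of past repairs, the
beliefs are independent, and the belief of each serviced ADR is about to
decrease in the stochastic order. Second, reflecting the belief at its
threshold spreads the future demand of an ADR for crews over time in a
monotone way. Together they allow us to control a potential function that is
built from products over the ADRs.

Finally, we consider crews that are qualified for only some of the devices.
For this constraint, and for general matroid constraints, we show that the
worst-case ratio is exactly $1/2$ (Theorems~\ref{thm:matroid}
and~\ref{thm:tight}).

\section{ADR maintenance problem}
\label{sec:single}

This section recalls the single-device model of~\cite{AI} and derives the
properties that we need in Section~\ref{sec:fleet}.

A working ADR saves the utility $\lambda>0$ in a DR event and then fails with
probability $p\in(0,1)$. A broken ADR saves nothing and stays broken until it
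is repaired. A repair costs $c\ge0$ and puts the ADR in working order for the
coming event. The vector $\bx$ of meter readings in an event has density
$Q_1$ if the ADR works and $Q_0$ otherwise. These are arbitrary densities
with respect to a common measure. As in~\cite{AI}, the compensation paid to
the customer, which no policy affects, is set to zero.

Let $b_t$ be the conditional probability that the ADR works before the
decision $a_t\in\{0,1\}$. Let $\hat b_t=1$ if it is repaired ($a_t=1$) and
$\hat b_t=b_t$ otherwise. The expected profit in event $t$ is
$\lambda\hat b_t-ca_t$, and it is discounted by $\beta^t$, where
$\beta\in(0,1)$. The next belief is $b_{t+1}=\Gamma_{\bx}(\hat b_t)$, where
\begin{equation}
\Gamma_{\bx}(b)=\frac{(1-p)\,bQ_1(\bx)}{bQ_1(\bx)+(1-b)Q_0(\bx)} .
\label{eq:gamma}
\end{equation}
For bounded measurable $u$, write
$Pu(b)=\int u(\Gamma_{\bx}(b))\,[bQ_1(\bx)+(1-b)Q_0(\bx)]\dif\bx$.

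We have $a_t(u(b_t)-u(1))=u(b_t)-u(\hat b_t)$ and
$\mE\,u(b_{t+1})=\mE\,Pu(\hat b_t)$. Hence every policy, including one that
looks at other ADRs, satisfies
\begin{equation}
\mE\sum_{t\ge0}\beta^t a_t\big(u(b_t)-u(1)\big)
=u(b_0)-\mE\sum_{t\ge0}\beta^t\,(u-\beta Pu)(\hat b_t).
\label{eq:telescope}
\end{equation}
Let $K=\lambda/(1-\beta(1-p))$ and $v=K-c$. The mean of $\Gamma_{\bx}(b)$ is
$(1-p)b$, so $u(b)=Kb$ satisfies $(u-\beta Pu)(b)=\lambda b$.
By~\eqref{eq:telescope}, the expected discounted profit of the policy equals
\begin{equation}
Kb_0+\mE\sum_{t\ge0}\beta^t a_t\,(v-Kb_t).
\label{eq:profit}
\end{equation}

\subsection{Optimal policy and Whittle index}

We begin with a standard monotonicity property; see, e.g.,~\cite{Lovejoy}.

\begin{lemma}
\label{lm:monotone}
If $u$ is bounded and non-decreasing, then so is $Pu$.
\end{lemma}
\begin{proof}
Let $0<b<b'<1$ and $\ell=Q_1/Q_0\in[0,\infty]$. The right side
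of~\eqref{eq:gamma} is a non-decreasing function of $b$ and of $\ell$. In
particular, $u(\Gamma_{\bx}(b))=\tilde u(\ell(\bx))$ for a non-decreasing
$\tilde u$, and
\[
Pu(b')-Pu(b)\ \ge\ (b'-b)\int\big(\tilde u(\ell)-\tilde u(1)\big)(Q_1-Q_0)\dif\bx\ \ge\ 0 .
\]
For the endpoints, note that $0\le\Gamma_{\bx}(b)\le1-p$, $Pu(0)=u(0)$ and
$Pu(1)=u(1-p)$.
\end{proof}

Suppose that each repair is charged an additional price $\mu\ge0$. Up to the
constant $\mu/(1-\beta)$, this is the subsidy-$\mu$ problem
of~\cite{Whittle,AI}. By standard discounted dynamic programming, its value
function is the unique bounded solution of
\[
V_\mu(b)=\max\{U_\mu(b),\ U_\mu(1)-c-\mu\},\qquad
U_\mu(b)=\lambda b+\beta PV_\mu(b),
\]
and it is optimal to repair exactly on the set
\[
I_\mu=\{b: f_\mu(b)<0\},\qquad f_\mu(b)=U_\mu(b)-U_\mu(1)+c+\mu .
\]
Let $N_\mu(b)$ be the expected discounted number of repairs under this policy
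when $b_0=b$. The Whittle index is $w(b)=\inf\{\mu\ge0: b\notin I_\mu\}$.

Part~(iii) of the next theorem contains the threshold and indexability
theorems of~\cite{AI}, and we do not claim that the theorem is new;
compare~\cite{AM1,AM2,NM}. We include a proof because we need the formulas,
and because the indexability argument in~\cite{AI} uses the function $f_0$ at
all subsidies, although the value function in its definition changes
with~$\mu$.

\begin{theorem}
\label{thm:index}
Let $\mu\ge0$.
\begin{enumerate}[(i)]
\item If $\mu\ge v$, then $I_\mu=\emptyset$ and $N_\mu=0$. If $\mu<v$, then
$I_\mu$ is an interval that contains $0$ but not $1$, and $N_\mu$ is
non-increasing in $b$. In both cases, $N_\mu=N_\mu(0)=1+N_\mu(1)$ on $I_\mu$,
and $N_\mu=\beta PN_\mu$ off $I_\mu$.
\item $V_\mu$ and $U_\mu$ are non-decreasing in $b$, $N_\mu(b)$ is
non-increasing in $\mu$, and
\begin{equation}
V_\mu(b)=Kb+\int_\mu^\infty N_z(b)\dif z .
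\label{eq:envelope}
\end{equation}
\item $I_\mu=\{b:w(b)>\mu\}$, and $w$ is non-increasing. In particular, the
problem is indexable.
\end{enumerate}
\end{theorem}
\begin{proof}
Value iteration and Lemma~\ref{lm:monotone} show that $V_\mu$, $U_\mu$ and
$f_\mu$ are non-decreasing in $b$. Also, $f_\mu(1)=c+\mu\ge0$. If $\mu\ge v$,
then~\eqref{eq:profit} gives $V_\mu(b)=U_\mu(b)=Kb$, so that
$f_\mu(b)=Kb+\mu-v\ge0$. If $\mu<v$, a single repair shows that
$V_\mu(0)\ge v-\mu>0$. Then $U_\mu(0)=\beta V_\mu(0)<V_\mu(0)$, i.e.
$0\in I_\mu$.

The equations for $N_\mu$ follow by conditioning on the first step. They give
$N_\mu=N_\mu(0)h$, where $h(b)=\mE_b[\beta^\tau]$ and $\tau\ge0$ is the time
at which the belief of an unrepaired ADR first lies in $I_\mu$. The function
$h$ is the fixed point of the contraction
$h\mapsto\max\{\ind_{I_\mu},\beta Ph\}$, which preserves non-increasing
functions. This proves~(i).

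The policy that is optimal at price $\mu$ is available at price $z$, so
$V_z(b)\ge V_\mu(b)-(z-\mu)N_\mu(b)$. Thus $V_\mu(b)$ is convex and Lipschitz
in $\mu$, with subgradient $-N_\mu(b)$. Since it equals $Kb$ for large $\mu$,
(ii) follows.

By~\eqref{eq:envelope}, for $\mu<\mu'$,
\begin{equation}
f_{\mu'}(b)-f_\mu(b)=\int_\mu^{\mu'}\big[1+N_z(1)-\beta PN_z(b)\big]\dif z
\ \ge\ (1-\beta)(\mu'-\mu).
\label{eq:slope}
\end{equation}
Indeed, the integrand equals $1$ for $z\ge v$, and is at least
$(1-\beta)N_z(0)\ge1-\beta$ for $z<v$. Hence $f_\mu(b)$ is continuous and
strictly increasing in $\mu$, which proves~(iii).
\end{proof}

Define $g_\mu(b)=N_\mu(b)-N_\mu(1)$. Then $0\le g_\mu\le1$, and $g_\mu=1$ on
$I_\mu$. The following corollary splits the gain from a repair into
contributions from the different prices.

\begin{corollary}
\label{cor:layers}
For every $b\in[0,1]$,
\begin{gather}
\int_0^\infty g_\mu(b)\dif\mu=v-Kb\quad\text{if } w(b)>0,
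\label{eq:layers}\\
\int_0^\infty\big(N_\mu(0)-N_\mu(b)\big)\dif\mu\le Kb,
\label{eq:credit}\\
v-\frac{Kb}{1-\beta}\ \le\ w(b)\ \le\ \max\{v-Kb,0\}.
\label{eq:indexbounds}
\end{gather}
\end{corollary}
\begin{proof}
If $w(b)>0$, then $V_0(b)=V_0(1)-c$, and~\eqref{eq:layers} follows
from~\eqref{eq:envelope}. Likewise,~\eqref{eq:credit} follows from
$V_0(0)\le V_0(b)$. The integral in~\eqref{eq:layers} is at least $w(b)$,
which gives the upper bound in~\eqref{eq:indexbounds}. For the lower bound we
may assume $v>0$. Then~\eqref{eq:slope} gives
$f_\mu(b)\le Kb-(1-\beta)(v-\mu)$ for $0\le\mu<v$.
\end{proof}

\subsection{Spreading the demand for crews over time}

The number $N_\mu(b)$ is the discounted sum over $n$ of the probability of a
repair $n$ events from now. These probabilities may oscillate in $n$. We
replace them by a sequence that has the same discounted sum and is monotone
at the two extreme beliefs. The construction restarts the belief at the
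threshold instead of at $1$, in the spirit of the restart-in-state problem
of Katehakis and Veinott~\cite{KV}.

\begin{lemma}
\label{lm:profile}
Fix $\mu\ge0$ and let $\rho=(1-\beta)N_\mu(0)\in[0,1]$. There are functions
$d_n:[0,1]\to[0,1]$, $n\ge0$, such that
\begin{enumerate}[(i)]
\item $\sum_{n\ge0}\beta^nd_n=N_\mu$;
\item each $d_n$ is non-increasing and is constant on $I_\mu$, and $d_0=0$ off $I_\mu$;
\item $Pd_n\ge d_{n+1}$;
\item $d_n(0)$ is non-increasing in $n$, $d_n(1)$ is non-decreasing in $n$,
and $d_n(1)\le\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\mu\ge v$, take $d_n=0$. Otherwise, let $b^\ast=\sup I_\mu$ and define
\[
q_0=\ind_{I_\mu},\qquad q_{n+1}(b)=Pq_n(\max\{b,b^\ast\}),\qquad
S=\sum_{n\ge0}\beta^nq_n .
\]
By Lemma~\ref{lm:monotone}, each $q_n$ is non-increasing, with values in
$[0,1]$. Hence $S(0)-S(1)\ge q_0(0)-q_0(1)=1$. Set $d_n=q_n/(S(0)-S(1))$.
Then~(ii) is clear, and~(iii) holds because $Pq_n$ is non-increasing.

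We have $S=S(0)$ on $I_\mu$ and $S=\beta PS$ off $I_\mu$. Thus $S=S(0)h$, with
$h$ as in the proof of Theorem~\ref{thm:index}, and $S$ is a multiple of
$N_\mu$. Since $N_\mu(0)-N_\mu(1)=1$, (i) follows.

Every value of $q_{n+1}$ is an average of values of $q_n$, and so lies in
$[q_n(1),q_n(0)]$. Therefore the intervals $[d_n(1),d_n(0)]$ are nested. In
particular, $d_n(1)\le d_m(0)$ for all $m$ and $n$. Averaging over $m$ with
weights $(1-\beta)\beta^m$ gives $d_n(1)\le\rho$.
\end{proof}

\section{ADR repair scheduling problem}
\label{sec:fleet}

Consider $D$ ADRs whose failures and meter noise are independent. ADR
$\kappa$ has its own parameters $\lambda_\kappa,c_\kappa,p_\kappa$, its own
pair of densities, and a given initial belief $b_{\kappa,0}$. The set of ADRs
repaired before an event must belong to a family $\cF$. In the problem
of~\cite{AI} there are $M\ge1$ interchangeable crews, and $\cF$ consists of
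all sets of size at most $M$. More generally, we allow $\cF$ to be the family
of independent sets of a matroid.

The Whittle-index policy ranks the ADRs with a positive index in decreasing
order of the index, breaking ties by label. It goes down this list and
selects an ADR whenever the selected set remains in $\cF$. With
interchangeable crews, this is the policy of~\cite{AI}. Let $A_t$ be the set
selected at time $t$, and let
$A_t(\mu)=\{\kappa\in A_t:w_\kappa(b_{\kappa,t})>\mu\}$. Let $\VW$ be the
expected discounted profit of this policy and $V^\ast$ the optimal profit.
By~\eqref{eq:profit} and~\eqref{eq:layers},
\begin{equation}
\VW=B+\int_0^\infty G(\mu)\dif\mu,\qquad
B=\sum_\kappa K_\kappa b_{\kappa,0},\qquad
G(\mu)=\mE\sum_{t\ge0}\beta^t\sum_{\kappa\in A_t}g_{\kappa,\mu}(b_{\kappa,t}).
\label{eq:VW}
\end{equation}
Note that
\begin{equation}
G(\mu)\ge\mE\sum_{t\ge0}\beta^t|A_t(\mu)|.
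\label{eq:Gcount}
\end{equation}
We will bound $G(\mu)$ from below one price at a time.

Call ADR $\kappa$ \emph{unserviced} at time $t$ if $b_{\kappa,0}<1$ and
$\kappa\notin A_0\cup\dots\cup A_{t-1}$. Let $\cU_t$ be the set of these
ADRs. They will give rise to the non-negative error terms
\[
\xi_t(\mu)=\sum_{\kappa\in\cU_t}\big(N_{\kappa,\mu}(0)-N_{\kappa,\mu}(b_{\kappa,t})\big),
\qquad
\Xi(\mu)=\mE\sum_{t\ge0}\beta^t\xi_t(\mu).
\]
We have
$\mE[b_{\kappa,t}\ind\{\kappa\in\cU_t\}]\le(1-p_\kappa)^tb_{\kappa,0}$ and
$K_\kappa\le\lambda_\kappa/p_\kappa$. Hence~\eqref{eq:credit} gives
\begin{equation}
\int_0^\infty\Xi(\mu)\dif\mu\ \le\ \Delta:=
\sum_{\kappa:\,b_{\kappa,0}<1}\frac{\lambda_\kappa b_{\kappa,0}}{p_\kappa^2}.
\label{eq:Delta}
\end{equation}
The number $\Delta$ does not depend on $\beta$, and $\Delta=0$ when all
initial beliefs are $0$ or $1$.

\subsection{Beliefs given the record of repairs}

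Call a probability law $\nu$ on $[0,1]$ \emph{aging} if $\nu(Pu)\le\nu(u)$ for
every bounded non-decreasing $u$, i.e. if $\nu P$ is stochastically smaller
than $\nu$. A point mass need not be aging, because a reading can raise the
belief. We therefore condition on less than the utility knows. Let $\cH_t$ be
the $\sigma$-field generated by the sets $A_s$ and the beliefs
$(b_{\kappa,s})_{\kappa\in A_s}$ for $s\le t$. The sets $A_t(\mu)$, $\cU_t$ and
$\cU_{t+1}$ are $\cH_t$-measurable.

\begin{lemma}
\label{lm:aging}
Given $\cH_t$, the beliefs $\hat b_{\kappa,t}$ are independent, and the
conditional law $\nu_{\kappa,t}$ of $\hat b_{\kappa,t}$ is aging for every
$\kappa\notin\cU_{t+1}$. Given $\cH_t$, the beliefs $b_{\kappa,t+1}$ are
independent with laws $\nu_{\kappa,t}P$.
\end{lemma}
\begin{proof}
The point mass at $1$ is aging. If $\nu$ is aging, so is $\nu P$, by
Lemma~\ref{lm:monotone}. Moreover, so is $\nu'=\nu(\cdot\mid J)$ for every
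upper interval $J$ of $[0,1]$ with $\nu(J)>0$. To see this, it suffices to
compare $\nu'P$ and $\nu'$ on upper intervals $J'$. If $J'\supseteq J$, then
$\nu'(J')=1$. If $J'\subseteq J$, then
\[
(\nu'P)(J')\le\frac{(\nu P)(J')}{\nu(J)}\le\frac{\nu(J')}{\nu(J)}=\nu'(J').
\]

We proceed by induction, with $\cH_{-1}$ trivial. Suppose that, given
$\cH_{t-1}$, the beliefs $b_{\kappa,t}$ are independent, with aging laws for
$\kappa\notin\cU_t$. This holds for $t=0$. Fix $A\in\cF$, and fix beliefs with
positive indices for its members. Then $A_t=A$ if and only if each
$\kappa\notin A$ satisfies the following condition: either its index is zero,
or it forms a set outside $\cF$ together with the members of $A$ ranked ahead
of it. Raising $b_{\kappa,t}$ cannot raise the index of $\kappa$. So the
condition has the form $b_{\kappa,t}\in J_\kappa$, where $J_\kappa$ is an
upper interval determined by $A$ and the beliefs of its members.

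Consequently, passing from $\cH_{t-1}$ to $\cH_t$ conditions the ADRs outside
$A_t$ on a product of upper intervals. This preserves both independence and
the aging property. The ADRs in $A_t$ have $\hat b_{\kappa,t}=1$. Finally,
given the entire past, the beliefs make independent transitions according to
their operators $P$. This proves the last assertion and the induction
hypothesis for $t+1$.
\end{proof}

\subsection{Interchangeable crews}

In this subsection there are $M$ interchangeable crews. No policy makes more
than $\bar M=M/(1-\beta)$ discounted repairs. Hence $V^\ast$ is at most the
Lagrangian bound of~\cite{Whittle},
\begin{equation}
\bar V=\min_{\mu\ge0}\Big\{\mu\bar M+\sum_\kappa V_{\kappa,\mu}(b_{\kappa,0})\Big\}
=B+\int_0^\infty\min\Big\{\bar M,\ \sum_\kappa N_{\kappa,\mu}(b_{\kappa,0})\Big\}\dif\mu ,
\label{eq:Vbar}
\end{equation}
where the second equality follows from Theorem~\ref{thm:index}(ii).

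Fix $\mu\ge0$ and drop it from the notation. With $\rho_\kappa$ and
$d_{\kappa,n}$ as constructed in Lemma~\ref{lm:profile}, define
\begin{equation}
\psi_{\kappa,n}(t)=
\begin{cases}
1-\rho_\kappa/M, & \kappa\in\cU_t,\\
1-d_{\kappa,n}(b_{\kappa,t})/M, & \kappa\notin\cU_t,
\end{cases}
\qquad
Z_t=\sum_{n\ge0}\beta^n\prod_{\kappa=1}^D\psi_{\kappa,n}(t).
\label{eq:potential}
\end{equation}
All the factors lie in $[0,1]$. One may think of $Z_t$ as a forecast of the
discounted fraction of crews that will be left idle. The next lemma is the
main step of the paper.

\begin{lemma}
\label{lm:drift}
Under the Whittle-index policy, for every $t\ge0$,
\[
M\,\mE[Z_t-\beta Z_{t+1}\mid\cH_t]\ \ge\
M-\sum_{\kappa\in A_t}g_\kappa(b_{\kappa,t})-\mE[\xi_t\mid\cH_t].
\]
\end{lemma}
\begin{proof}
All expectations in this proof are conditional on $\cH_t$. Write $A=A_t$ and
$A'=A_t(\mu)$. For $\kappa\in A$, define the $\cH_t$-measurable numbers
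\[
x_{\kappa,n}=\psi_{\kappa,n}(t),\qquad
y_{\kappa,n}=1-d_{\kappa,n}(1)/M,\qquad
k_{\kappa,n}=y_{\kappa,n}-x_{\kappa,n}.
\]
By Lemma~\ref{lm:profile}, $k_{\kappa,n}\ge0$, $y_{\kappa,0}=1$, and
$y_{\kappa,n}$ is non-increasing in $n$. Let
\[
X_n=\prod_{\kappa\in A}x_{\kappa,n},\qquad
Y_n=\prod_{\kappa\in A}y_{\kappa,n},\qquad
\Omega_n=\prod_{\kappa\notin A}\mE\,\psi_{\kappa,n}(t).
\]

\emph{Step 1: the transition.} Let $n\ge1$. For $\kappa\notin A$,
\[
\mE\,\psi_{\kappa,n-1}(t+1)\le
\min\{\mE\,\psi_{\kappa,n-1}(t),\ \mE\,\psi_{\kappa,n}(t)\}.
\]
If $\kappa\in\cU_t$, the three terms are equal. Otherwise, the first bound
holds because $\nu_{\kappa,t}$ is aging and $d_{\kappa,n-1}$ is
non-increasing, and the second follows from Lemma~\ref{lm:profile}(iii). For
$\kappa\in A$, Lemma~\ref{lm:profile}(iii) gives
$\mE\,\psi_{\kappa,n-1}(t+1)\le y_{\kappa,n}$. By the independence in
Lemma~\ref{lm:aging},
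\begin{equation}
\mE[Z_t-\beta Z_{t+1}]\ \ge\ \sum_{n\ge0}\beta^n\Omega_nX_n
-\sum_{n\ge1}\beta^n\min\{\Omega_{n-1},\Omega_n\}\,Y_n .
\label{eq:step1}
\end{equation}

\emph{Step 2: repairs with index at most $\mu$.} Let
$X_n'=\prod_{\kappa\in A'}x_{\kappa,n}\prod_{\kappa\in A\setminus A'}y_{\kappa,n}$.
Then $0\le X'_n-X_n\le\sum_{\kappa\in A\setminus A'}k_{\kappa,n}$. By
Lemma~\ref{lm:profile}(i), $M\sum_n\beta^nk_{\kappa,n}$ equals
$g_\kappa(b_{\kappa,t})$ if $\kappa\notin\cU_t$, and $N_\kappa(0)-N_\kappa(1)$
if $\kappa\in\cU_t$. Therefore,
\begin{equation}
M\sum_{n\ge0}\beta^n\Omega_n(X'_n-X_n)\ \le\
\sum_{\kappa\in A\setminus A'}g_\kappa(b_{\kappa,t})
+\sum_{\kappa\in\cU_t\cap A}\big(N_\kappa(0)-N_\kappa(b_{\kappa,t})\big).
\label{eq:step2}
\end{equation}

\emph{Step 3: repairs with index above $\mu$.} Let $\kappa\in A'$. Then
$b_{\kappa,t}\in I_{\kappa,\mu}$, so $x_{\kappa,n}$ is either
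$1-d_{\kappa,n}(0)/M$ or $1-\rho_\kappa/M$. In both cases $x_{\kappa,n}$ is
non-decreasing in $n$, $k_{\kappa,n}$ is non-increasing in $n$, and
$M\sum_n\beta^nk_{\kappa,n}=1$. It follows that
\[
M\sum_{j\ge0}\beta^jk_{\kappa,m+j}-k_{\kappa,m}
=(M-1)k_{\kappa,m}+M\sum_{j\ge1}\beta^jk_{\kappa,m+j}
\]
is non-increasing in $m$. Its value at $m=0$ is
$1-k_{\kappa,0}=x_{\kappa,0}$, which is at most $x_{\kappa,m}$. Thus
$\sum_{j\ge0}\beta^jk_{\kappa,m+j}\le y_{\kappa,m}/M$ for all $m\ge0$. For
$n\ge m$ we also have
\[
0\le Y_n-X'_n\le\sum_{\kappa\in A'}k_{\kappa,n}\prod_{\iota\in A\setminus\{\kappa\}}y_{\iota,n}
\le\sum_{\kappa\in A'}k_{\kappa,n}\prod_{\iota\in A\setminus\{\kappa\}}y_{\iota,m}.
\]
Combining the two estimates,
\begin{equation}
\sum_{n\ge m}\beta^n(Y_n-X'_n)\ \le\ \beta^m\,Y_m\,\frac{|A'|}{M},\qquad m\ge0 .
\label{eq:step3}
\end{equation}

\emph{Step 4: level sets of $\Omega$.} For $\theta\in(0,1)$, split the set
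$\{n\ge0:\Omega_n>\theta\}$ into maximal runs $\{m,\dots,m'\}$ of consecutive
integers, where $m'\le\infty$. Deleting the first element of each run leaves
the set $\{n\ge1:\min\{\Omega_{n-1},\Omega_n\}>\theta\}$.
By~\eqref{eq:step3}, each run satisfies
\[
\sum_{n=m}^{m'}\beta^nX'_n-\sum_{n=m+1}^{m'}\beta^nY_n
=\beta^mY_m-\sum_{n=m}^{m'}\beta^n(Y_n-X'_n)
\ \ge\ \beta^mY_m\Big(1-\frac{|A'|}{M}\Big)\ \ge\ 0 .
\]
If $\theta<\Omega_0$, one of the runs starts at $m=0$, and $Y_0=1$. Summing
over the runs and integrating over $\theta$ yields
\begin{equation}
\sum_{n\ge0}\beta^n\Omega_nX'_n-\sum_{n\ge1}\beta^n\min\{\Omega_{n-1},\Omega_n\}\,Y_n
\ \ge\ \Omega_0\Big(1-\frac{|A'|}{M}\Big).
\label{eq:step4}
\end{equation}

\emph{Step 5: the factor $\Omega_0$.} We claim that
\begin{equation}
\Omega_0\,(M-|A'|)\ \ge\ M-|A'|
-\sum_{\kappa\in\cU_t\setminus A}\mE\big[N_\kappa(0)-N_\kappa(b_{\kappa,t})\big].
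\label{eq:step5}
\end{equation}
This is trivial if $|A'|=M$. If $|A'|<M$, the policy has repaired every ADR
with index above $\mu$, so $b_{\kappa,t}\notin I_{\kappa,\mu}$ for all
$\kappa\notin A$. For these ADRs, $d_{\kappa,0}(b_{\kappa,t})=0$ and
$N_\kappa(b_{\kappa,t})\le\beta N_\kappa(0)$. The first fact gives
$M(1-\Omega_0)\le\sum_{\kappa\in\cU_t\setminus A}\rho_\kappa$, and the second
gives $\rho_\kappa\le N_\kappa(0)-N_\kappa(b_{\kappa,t})$. This
proves~\eqref{eq:step5}.

Since $g_\kappa(b_{\kappa,t})=1$ for $\kappa\in A'$, the lemma follows
from~\eqref{eq:step1}, \eqref{eq:step2}, \eqref{eq:step4}
and~\eqref{eq:step5}.
\end{proof}

We can now state our main result.

\begin{theorem}
\label{thm:main}
Every instance of the ADR repair scheduling problem with $M$ interchangeable
crews satisfies
\[
\VW\ \ge\ \Big(1-\frac1e\Big)\bar V-\Delta
\qquad\text{and}\qquad
\VW\ \ge\ \frac12\,\bar V ,
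\]
where $\bar V\ge V^\ast$ is given by~\eqref{eq:Vbar} and $\Delta$
by~\eqref{eq:Delta}. In particular, $\VW\ge(1-1/e)V^\ast$ when every initial
belief is $0$ or $1$.
\end{theorem}
\begin{proof}
Fix $\mu$. Multiply the inequality of Lemma~\ref{lm:drift} by $\beta^t$, take
expectations, and sum over $t$. Since $Z_t$ is bounded, we obtain
\begin{equation}
G(\mu)+\Xi(\mu)\ \ge\ \bar M-MZ_0
=M\sum_{n\ge0}\beta^n\Big(1-\prod_\kappa\psi_{\kappa,n}(0)\Big).
\label{eq:product}
\end{equation}
Let
\[
r=\frac1M\sum_\kappa\rho_\kappa,\qquad
s_n=\sum_\kappa\big(1-\psi_{\kappa,n}(0)\big),\qquad
s=(1-\beta)\sum_{n\ge0}\beta^ns_n .
\]
By Lemma~\ref{lm:profile}, $0\le s_n\le r$, and
\begin{equation}
\bar Ms\ \ge\ \sum_\kappa N_\kappa(b_{\kappa,0}),\qquad
C(\mu):=\bar M(r-s)=\sum_{\kappa:\,b_{\kappa,0}=1}\big(N_\kappa(0)-N_\kappa(1)\big).
\label{eq:rs}
\end{equation}
Let $\phi(r)=\int_0^1e^{-rz}\dif z$, so that $r\phi(r)=1-e^{-r}$. The product
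in~\eqref{eq:product} is at most $e^{-s_n}$, and $1-e^{-s_n}\ge s_n\phi(r)$ by
concavity. Hence $G(\mu)+\Xi(\mu)\ge\bar Ms\phi(r)$. We claim that
\begin{equation}
s\,\phi(r)+\frac{r-s}{e}\ \ge\ \Big(1-\frac1e\Big)\min\{1,s\},\qquad 0\le s\le r .
\label{eq:scalar}
\end{equation}
If $r\le1$, this follows from $\phi(r)\ge\phi(1)=1-1/e$. If $r>1$, both sides
are affine in $s$ on $[0,1]$ and on $[1,r]$, and the inequality is clear at
$s=0$ and $s=r$. It holds at $s=1$ because $\phi$ is convex and
$\phi'(1)=2/e-1\ge-1/e$.

By~\eqref{eq:rs} and~\eqref{eq:scalar},
\[
G(\mu)+\Xi(\mu)+\frac{C(\mu)}{e}\ \ge\
\Big(1-\frac1e\Big)\min\Big\{\bar M,\ \sum_\kappa N_{\kappa,\mu}(b_{\kappa,0})\Big\}.
\]
We integrate over $\mu$, noting that $\int_0^\infty C(\mu)\dif\mu\le B$
by~\eqref{eq:credit}. Together with~\eqref{eq:VW}, \eqref{eq:Delta}
and~\eqref{eq:Vbar}, this gives $\VW-B+\Delta+B/e\ge(1-1/e)(\bar V-B)$, which
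is the first assertion.

For the second assertion we average over prices, as is common in the analysis
of auctions~\cite{ST}. Let
$\delta(\mu)=(1-\beta)\sum_t\beta^t\mP(|A_t(\mu)|=M)\in[0,1]$.
By~\eqref{eq:Gcount}, $G(z)\ge\bar M\delta(z)$. For each ADR,
apply~\eqref{eq:telescope} to $u(b)=V_\mu(b)-Kb$. Then
$u(b)-u(1)=\int_\mu^\infty g_z(b)\dif z$ and $u-\beta Pu=V_\mu-U_\mu$. The
last function vanishes off $I_\mu$. On $I_\mu$ it is at most
\[
V_\mu(0)-U_\mu(0)=(1-\beta)V_\mu(0)\le(1-\beta)V_\mu(b_0).
\]
Moreover, $\hat b_{\kappa,t}\in I_{\kappa,\mu}$ only if $|A_t(\mu)|=M$.
Summing over the ADRs,
\[
B+\int_\mu^\infty G(z)\dif z\ \ge\ (1-\delta(\mu))\sum_\kappa V_{\kappa,\mu}(b_{\kappa,0})
\ \ge\ (1-\delta(\mu))(\bar V-\mu\bar M).
\]
With $\mu_0=\bar V/\bar M$, we conclude that
\[
\VW/\bar M\ \ge\ (1-\delta(\mu))(\mu_0-\mu)+\int_0^\mu\delta(z)\dif z .
\]
If $\mu_0=0$, take $\mu=0$. Otherwise, average over $\mu\in[0,\mu_0]$. The
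terms involving $\delta$ cancel, and we are left with $\VW/\bar M\ge\mu_0/2$.
\end{proof}

Inequality~\eqref{eq:product} also gives a bound for a specific instance that
requires only single-ADR computations. It is simplest when all ADRs start out
broken.

\begin{corollary}
If all initial beliefs are $0$, then, with
$\rho_\kappa(\mu)=(1-\beta)N_{\kappa,\mu}(0)$,
\[
\bar M\int_0^\infty\Big[1-\prod_\kappa\Big(1-\frac{\rho_\kappa(\mu)}{M}\Big)\Big]\dif\mu
\ \le\ \VW\ \le\ V^\ast\ \le\
\bar M\int_0^\infty\min\Big\{1,\sum_\kappa\frac{\rho_\kappa(\mu)}{M}\Big\}\dif\mu .
\]
\end{corollary}
\begin{proof}
Here $B=\Delta=0$ and every ADR belongs to $\cU_0$. Use~\eqref{eq:VW},
\eqref{eq:Delta}, \eqref{eq:product} and~\eqref{eq:Vbar}.
\end{proof}

\subsection{Crews with restricted assignments}

Suppose that each crew can serve only some of the ADRs, because of its
territory or its training. The sets of ADRs that can be matched to distinct
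qualified crews are the independent sets of a transversal matroid. The next
theorem covers this case.

\begin{theorem}
\label{thm:matroid}
If $\cF$ is the family of independent sets of a matroid, then
$\VW\ge(V^\ast-\Delta)/2$. In particular, $\VW\ge V^\ast/2$ when every initial
belief is $0$ or $1$.
\end{theorem}
\begin{proof}
Fix $\mu$ and drop it from the notation where possible. Let
$O_{\kappa,t}\in\cH_t$ be the event that $\kappa\notin A_t$ and $\kappa$ lies
in the span of $A_t(\mu)$. Let
$\delta_\kappa=(1-\beta)\sum_t\beta^t\mP(O_{\kappa,t})\in[0,1]$.

We apply~\eqref{eq:telescope} to $u=N_\kappa$. Outside $O_{\kappa,t}$ we have
$\hat b_{\kappa,t}\notin I_{\kappa,\mu}$, so
$(N_\kappa-\beta PN_\kappa)(\hat b_{\kappa,t})=0$. On $O_{\kappa,t}$ there are
two cases. If $\kappa\notin\cU_{t+1}$, then Lemma~\ref{lm:aging} gives
\[
\nu_{\kappa,t}(N_\kappa-\beta PN_\kappa)\le(1-\beta)\nu_{\kappa,t}(N_\kappa)\le\rho_\kappa .
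\]
If $\kappa\in\cU_{t+1}$, we use the pointwise bound
$N_\kappa-\beta PN_\kappa\le\rho_\kappa+\beta(N_\kappa(0)-PN_\kappa)$. The last
terms, summed over $\kappa\in\cU_{t+1}$, have expectation
$\beta\,\mE\,\xi_{t+1}$. Therefore,
\begin{equation}
G(\mu)+\Xi(\mu)\ \ge\ \sum_\kappa\big(N_\kappa(b_{\kappa,0})-\delta_\kappa N_\kappa(0)\big).
\label{eq:mat1}
\end{equation}

Now take any feasible policy, and let $\pi_\kappa$ be its expected discounted
number of repairs of ADR $\kappa$. For every set $F$ of ADRs,
$(1-\beta)\sum_{\kappa\in F}\pi_\kappa$ is at most the rank of $F$. The span
of $A_t(\mu)$ has rank $|A_t(\mu)|$. Hence, by~\eqref{eq:Gcount},
\begin{equation}
\sum_\kappa\delta_\kappa\pi_\kappa\ \le\ \mE\sum_{t\ge0}\beta^t|A_t(\mu)|\ \le\ G(\mu).
\label{eq:mat2}
\end{equation}
By Theorem~\ref{thm:index}(ii), the profit of that policy from ADR $\kappa$ is
at most
\[
\min_{\mu\ge0}\{V_{\kappa,\mu}(b_{\kappa,0})+\mu\pi_\kappa\}
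=K_\kappa b_{\kappa,0}+\int_0^\infty\min\{\pi_\kappa,N_{\kappa,\mu}(b_{\kappa,0})\}\dif\mu .
\]
A minimum is at most a convex combination, so~\eqref{eq:mat1}
and~\eqref{eq:mat2} give
\begin{align*}
\sum_\kappa\min\{\pi_\kappa,N_\kappa(b_{\kappa,0})\}
&\le\sum_\kappa\big(\delta_\kappa\pi_\kappa+(1-\delta_\kappa)N_\kappa(b_{\kappa,0})\big)\\
&\le2G(\mu)+\Xi(\mu)+\sum_\kappa\big(N_\kappa(0)-N_\kappa(b_{\kappa,0})\big).
\end{align*}
Integrating over $\mu$ and using~\eqref{eq:credit}, \eqref{eq:VW}
and~\eqref{eq:Delta}, we find that the total profit of the policy is at most
$B+2(\VW-B)+\Delta+B=2\VW+\Delta$.
\end{proof}

\section{Worst-case instances}
\label{sec:tight}

In this section we show that the constants $1-1/e$ in Theorem~\ref{thm:main}
and $1/2$ in Theorem~\ref{thm:matroid} cannot be increased, even when the
benchmark is the true optimum $V^\ast$. We use the basic observation model
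of~\cite{AI}, in which $Q_0$ and $Q_1$ are Gaussian with a common covariance
matrix. The signal-to-noise ratio may be any fixed finite number. All initial
beliefs are $0$, so that $\Delta=0$.

\subsection{Blocking bandits as a limit of ADRs}

A \emph{blocking problem}~\cite{Basu,PC} is specified by $\beta$, $\cF$,
rewards $v_\kappa>0$ and integer delays $T_\kappa\ge1$. Device $\kappa$ is
\emph{ready} if it has never been repaired, or if its last repair took place
at least $T_\kappa$ events ago. Only ready devices may be repaired, and a
repair pays $v_\kappa$. The greedy rule goes through the ready devices in
decreasing order of $v_\kappa$ and selects a device whenever $\cF$ permits.

\begin{lemma}
\label{lm:embed}
Consider a blocking problem in which the greedy schedule does not depend on
how ties are broken. Let $V^{\mathrm g}$ be its discounted reward, and let
$V^{\mathrm s}$ be the expected discounted reward of any other, possibly
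randomized, feasible schedule. There are ADR instances with the same $\beta$
and $\cF$, indexed by small $\eta>0$, such that
$\limsup_{\eta\to0}\VW\le V^{\mathrm g}$ and
$\liminf_{\eta\to0}V^\ast\ge V^{\mathrm s}$.
\end{lemma}
\begin{proof}
For a device with reward $v$ and delay $T$, set
\[
p=1-\eta,\qquad K=\eta^{1/2-T},\qquad\lambda=(1-\beta\eta)K,\qquad c=K-v .
\]
Then $c>0$ for small $\eta$. Before its first repair, the ADR has index
$w(0)=v$. Let $b^{(n)}$ be its belief $n\ge1$ events after a repair, if it is
left alone in the meantime.

If $n\ge T$, then $\mE[Kb^{(n)}]=K\eta^n\le\eta^{1/2}$.
By~\eqref{eq:indexbounds}, $w(b^{(n)})\to v$ in probability. If $n<T$,
then~\eqref{eq:gamma} gives
$Kb^{(n)}\ge\eta^{-1/2}\prod_{i=1}^n\min\{\ell_i,1\}$, where $\ell_i$ is the
likelihood ratio $Q_1/Q_0$ of the $i$-th reading. The law of $\ell_i$ is a
mixture of two laws on $(0,\infty)$ that do not depend on $\eta$. Hence
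$Kb^{(n)}\to\infty$ in probability, and $\mP(w(b^{(n)})=0)\to1$
by~\eqref{eq:indexbounds}.

Take a union bound over the devices, the times of the last repair and the
values of $n$. It shows that, on any fixed finite horizon, the Whittle-index
policy follows the greedy schedule with probability tending to one.
By~\eqref{eq:profit}, a repair of ADR $\kappa$ gains at most $v_\kappa$, so
the contribution of later events is bounded above by a geometric tail that
does not depend on $\eta$. This proves the first assertion. If the other
schedule is followed regardless of the readings, each repair has expected gain
at least $v_\kappa-\eta^{1/2}$. This proves the second.
\end{proof}

\subsection{Sharpness of the constants}

In both of the following instances, the greedy rule causes all devices to
become ready at the same time. We take this idea from the graphic matroid
example of Papadigenopoulos and Caramanis~\cite{PC}; part~(ii) adapts their
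example to crew qualifications.

\begin{theorem}
\label{thm:tight}
Let $M\ge1$ and $\epsilon>0$. There are instances with Gaussian noise, initial
beliefs $0$ and $V^\ast>0$ such that
\begin{enumerate}[(i)]
\item there are $M$ interchangeable crews and $\VW\le(1-1/e+\epsilon)V^\ast$;
\item there are $M$ crews with restricted assignments and
$\VW\le\big(\frac12+\frac1{2M}+\epsilon\big)V^\ast$.
\end{enumerate}
\end{theorem}
\begin{proof}
We construct blocking problems whose devices are divided into classes. The
devices of a class share their delay and their reward. Only the order of the
rewards matters to the greedy rule, so all rewards can be taken arbitrarily
close to $1$. For the schedules below, the expected reward per event is
periodic, so $(1-\beta)$ times the discounted reward tends to the average
reward as $\beta\to1$. By Lemma~\ref{lm:embed}, it therefore suffices to
compare the average numbers of repairs per event.

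(i) Let $L$ be a large integer and $L'=\lfloor(1-1/e)L\rfloor$. For
$j=1,\dots,L'$, class $j$ has $M$ devices with delay $T_j=L-j+1$, and the
rewards strictly decrease with $j$. The greedy rule repairs class $j$ at time
$j-1$. Every class is next ready at time $L$, and the pattern repeats. The
average number of repairs is $ML'/L\le(1-1/e)M$.

For a better schedule, divide time into blocks of $R=\lfloor\sqrt L\rfloor$
events. Let $m_j=\lceil T_j/R\rceil+1$, and assign class $j$ to every $m_j$-th
block, with independent and uniformly random offsets. In a block to which
$\zeta$ classes are assigned, repair $\min\{\zeta,R\}$ of them, one class per
event. Two repairs of class $j$ are more than $(m_j-1)R\ge T_j$ events apart,
so the schedule is feasible. As $L\to\infty$,
\[
\frac{\mE\,\zeta}{R}=\sum_{j=1}^{L'}\frac1{Rm_j}\ \longrightarrow\ \int_{1/e}^1\frac{\dif z}{z}=1 .
\]
Since $\zeta$ is a sum of independent indicators, its variance is at most its
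mean. Hence $\mE\min\{\zeta,R\}/R\to1$, and the average number of repairs
tends to $M$.

(ii) For $j=1,\dots,M$, class $j$ has $j$ devices with delay $j$, and only
crews $1,\dots,j$ can repair them. The rewards strictly increase with $j$. At
time $M-j$ the ready classes are $1,\dots,j$. The greedy rule selects all of
class $j$, which leaves no crew for the lower classes. Every class is next
ready at time $M$, and the pattern repeats. The average number of repairs is
$(M+1)/2$. If instead crew $j$ visits the devices of class $j$ in rotation,
there are $M$ repairs in every event.
\end{proof}

These instances have failure probabilities close to one and very large repair
costs. They are far from the instances simulated in~\cite{AI}, and they do not
contradict the small losses reported there. They show that a guarantee close
to one requires assumptions on the devices, however many crews there are.

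\section{Conclusions}

In this paper, we determined the worst-case performance of the Whittle-index
policy for non-identical ADRs whose initial states are known. We showed that
the worst-case ratio to the optimal discounted profit is $1-1/e$ for every
number of interchangeable crews, and that it is $1/2$ over all matroid
constraints. The guarantees need no assumption on the meter noise or on the
discount factor. For arbitrary initial beliefs, we obtained the same constants
up to an additive term that does not depend on the discount factor. With
interchangeable crews we also obtained the ratio $1/2$ without this term. We
have not determined whether the term can be removed altogether.

\end{document}
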